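# Generalization Error of Deep Backward Dynamic Programming, Uniformly in the Number of Time Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the batch size $m$ in deep backward dynamic programming (DBDP) must grow with the number $N$ of time steps. Under quasi-Monte Carlo sampling, the known generalization bound contributes $N^2m^{-1+\varepsilon}$ to the total error. For Lipschitz data and tanh networks of any fixed architecture, we prove that antithetic scrambled Sobol' batches contribute only $O(m^{-2+\varepsilon})$, uniformly in $N$. Antithetic Monte Carlo batches contribute $O(m^{-1}+Ne^{-cm})$. An example attains both powers of $m$. The dependence on $N$ under Monte Carlo is real: for a Black–Scholes equation, independent batches of size $o(\log N/(\log\log N)^2)$ fail with probability tending to one, while antithetic Sobol' batches of fixed size stay accurate as the grid is refined. Finally, when the hidden layers are frozen, ordinary Monte Carlo batches reduce the diffusion coefficient by an explicit amount of order $1/m$.

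*Keywords:* nonlinear PDEs, backward stochastic differential equations, neural networks, quasi-Monte Carlo.

## 1. Introduction

Many problems in pricing and control lead to a semilinear parabolic equation

$$\partial_tu+\mathscr Au+f(t,x,u,\Sigma^\top\nabla u)=0\quad\text{on }[0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g. \tag{1}$$

Here $\mathscr A$ generates a diffusion $X$ with volatility matrix $\Sigma$. To compute $u(0,\cdot)$ on a cube $[a,b]^d$, one starts $X$ from a uniform point $\eta$ of that cube. By the formula of Pardoux and Peng [1], $Y_t=u(t,X_t)$ solves the backward stochastic differential equation

$$Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .$$

The DBDP scheme of Huré, Pham and Warin [2] takes $N$ backward steps of length $h=T/N$. At each step it fits one network for $Y$ and one for $Z$ by least squares. The analyses in [2, 3] assume that the losses are computed exactly.

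Ouyang, Xiao and Wang [4] replaced each loss by an average over $m$ points. For tanh networks, they bounded the generalization error of one step by $O(m^{-1/2+\varepsilon})$ under Monte Carlo (MC) sampling and by $O(m^{-1+\varepsilon})$ under randomized quasi-Monte Carlo (RQMC) sampling. Their total error bound sums these errors and multiplies by $N$. The sampling terms are therefore $N^2m^{-1/2+\varepsilon}$ and $N^2m^{-1+\varepsilon}$. Matching the scheme error $O(h)$ then takes about $N^6$ and $N^3$ points per step.

This raises a question: **must the batch grow when the time grid is refined, and does the answer depend on the sampling method?** In the setting of [4], with no convexity or identifiability assumption, we prove the following.

1. With antithetic RQMC batches the sampling term is $O(m^{-2+\varepsilon})$, uniformly in $N$ (Theorem 4). About $N^{1/2}$ points match the scheme error. For independent batches without antithetic pairs there is one more term, which for large $m$ is smaller than an approximation term already present in [2].
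2. For MC the same holds with $m^{-1}$ in place of $m^{-2+\varepsilon}$, up to an additional term $Ne^{-cm}$ (Theorem 3).
3. Sampling alone can cause errors of order $m^{-2}$ and $m^{-1}$. Moreover, independent MC batches may have to grow almost logarithmically in $N$ (Theorem 5). Thus RQMC has a qualitative advantage as well as a better rate.

For frozen hidden layers, we also identify the modified equation that batches of fixed size solve (Theorem 6).

The closest work on the role of the time step is by Javeed and Milz [5]. For discretized stochastic control, they show that ordinary MC sampling of the Gaussian increments gives an error term $(hm)^{-1/2}$, that antithetic sampling gives $m^{-1/2}$, and that both are attained. The contrast between ordinary and antithetic sampling is theirs. Here the states are sampled too, and a nonconvex network is refitted to them at every step.

For backward schemes, sampling errors were studied with linear regression in [6] and with deep splitting in [7]. Variance reduction for small $h$ appears in [8], and antithetic pairs are used in [9]. The recent bound of Han, Ji and Li [10] contains a term $N/K$ for $K$ increments per state and excludes the sampling of states. We know of no earlier bound for trained networks whose full sampling term is independent of $N$.

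Our main tool is an inverse inequality for differences of networks. Its proof uses the factorization behind Watanabe's standard form [11]. On bounded domains, related inequalities for analytic families go back to Fefferman and Narasimhan [12]. Grohs and Trödler [13] proved stable sampling for tanh networks at regular parameters. We need control at all parameters and on all of $\mathbb R^d$.

As in [4], we study exact empirical minimizers and do not estimate the approximation error. The constants in front of $h$ and of the sampling term depend on the dimension and the architecture, and they are not explicit.

Section 2 describes the scheme, and Section 3 decomposes its total error. Section 4 proves the upper bounds. Section 5 analyses examples, and Section 6 concludes.

## 2. Solving the PDE with a finite batch

### 2.1. Problem specification

We treat the heat and Black–Scholes models of [4]. Let $\sigma>0$ and $X_t=\varphi(\eta,t,W_t)$, where

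$$\varphi(x,t,w)=x+\mu t\mathbf 1+\sigma w\qquad\text{or}\qquad \varphi(x,t,w)=\big(x_ke^{(\mu-\sigma^2/2)t+\sigma w_k}\big)_{k\le d}.$$

Accordingly, $\Sigma(x)=\sigma I$ or $\Sigma(x)=\sigma\,\mathrm{diag}(x)$. The grid is $t_i=ih$.

**Assumption 1.** The function $g$ is Lipschitz. The function $f$ is Lipschitz in $(x,y,z)$ and $\frac12$-Hölder in $t$, with constant $C_f\ge1$. The step satisfies $24C_f^2h\le1$.

### 2.2. Neural networks

Let $\mathcal N_1$ and $\mathcal N_2$ be classes of feedforward tanh networks on $\mathbb R^d$, with values in $\mathbb R$ and $\mathbb R^d$ respectively. Each class has a fixed architecture with at least one hidden layer. Their parameters vary independently over two compact sets, for example the cubes $\|\theta\|_\infty\le R$.

These networks are real analytic in $(x,\theta)$. They and all their $x$-derivatives are bounded, uniformly over the class. Every derivative in $(x,\theta)$ grows at most polynomially in $x$, locally uniformly in $\theta$.

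Throughout, $C$ depends only on the PDE and the cube. The constant $C'$ may also depend on the network classes and on exponents such as $\varepsilon$. Neither depends on $N$, $m$, $i$ or the batches.

### 2.3. DBDP scheme

Write $\omega=(\omega',\omega'',\xi)\in\mathbb R^{3d}$, let $\Phi$ be the standard normal distribution function, and set

$$x_t(\omega)=\varphi\big(a\mathbf 1+(b-a)\Phi(\omega'),\,t,\,\sqrt t\,\omega''\big).$$

At step $i$, the letter $x$ stands for $x_{t_i}(\omega)$. If $\omega$ is standard Gaussian, then $(x,\sqrt h\,\xi)$ has the law of $(X_{t_i},W_{t_{i+1}}-W_{t_i})$.

A *batch* is a finite list of points $\omega$. We write $P_i$ for the Gaussian mean and $Q_i$ for the mean over the batch of step $i$. The corresponding $L^2$ norms are $\|\cdot\|_{P_i}$ and $\|\cdot\|_{Q_i}$.

- An *MC batch* consists of $m$ independent standard Gaussian points.
- An *RQMC batch* is the image under $\Phi^{-1}$ of the first $m=2^k$ points of a nested scrambled Sobol' sequence in dimension $3d$, with $k\ge1$.
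- These batches are *plain*. Their *antithetic* versions also contain the $m$ points $(\omega',\omega'',-\xi)$.
- Batches are *fresh* if they are independent across steps. A batch is *reused* if all steps share it.

Set $\widehat U_N=g$. For $i=N-1,\dots,0$, define

$$\Psi_i(x,\xi)=\widehat U_{i+1}\big(\varphi(x,h,\sqrt h\,\xi)\big),\qquad H_i(U,Z)=\Psi_i-U+hf(t_i,x,U,Z)-\sqrt h\,Z\cdot\xi ,$$

and let $(\widehat U_i,\widehat Z_i)$ be any measurable minimizer of $Q_i[H_i(U,Z)^2]$ over $\mathcal N_1\times\mathcal N_2$. We abbreviate $f(t_i,x,U(x),Z(x))$ to $f(U,Z)$.

## 3. Total error of DBDP

Given the batches, the total error is

$$\mathcal E=\max_{i<N}\mathbb E_X|Y_{t_i}-\widehat U_i(X_{t_i})|^2+\mathbb E_X\sum_{i<N}\int_{t_i}^{t_{i+1}}|Z_t-\widehat Z_i(X_{t_i})|^2dt,$$

where $\mathbb E_X$ integrates over $(\eta,W)$. We call its first term $\mathcal E_Y$. The symbol $\mathbb E$ denotes expectation over the batches.

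Let $\mathbb E_\xi$ integrate over a standard Gaussian $\xi$ with $x$ fixed. The unconstrained minimizers of the exact loss are given by

$$Z_i^*=h^{-1/2}\mathbb E_\xi[\Psi_i\xi],\qquad U_i^*=\mathbb E_\xi\Psi_i+hf(U_i^*,Z_i^*).$$

Their residual $r_i=\Psi_i-\mathbb E_\xi\Psi_i-\sqrt h\,Z_i^*\cdot\xi$ satisfies $\mathbb E_\xi r_i=0$, and

$$H_i(U,Z)=r_i-(U-U_i^*)+h\big[f(U,Z)-f(U_i^*,Z_i^*)\big]-\sqrt h\,(Z-Z_i^*)\cdot\xi. \tag{2}$$

The following variant of the stability estimate in [2] keeps the two networks apart. This matters because their errors carry different weights.

**Theorem 1.** *Under Assumption 1,*

$$\mathcal E\le C\Big(h+\|\widehat U_{N-1}-U^*_{N-1}\|^2_{P_{N-1}}+N\sum_{i\le N-2}\|\widehat U_i-U_i^*\|_{P_i}^2+h\sum_{i<N}\|\widehat Z_i-Z_i^*\|^2_{P_i}\Big).$$

*Proof.* See Appendix A. ∎

Define the approximation errors

$$A_i^U=\min_{U\in\mathcal N_1}(P_i+Q_i)(U-U_i^*)^2,\qquad A_i^Z=\min_{Z\in\mathcal N_2}P_i|Z-Z_i^*|^2,$$

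and their accumulated value

$$\mathrm{App}=A_{N-1}^U+\sum_{i\le N-2}\big(NA_i^U+hA_i^Z\big).$$

For fresh batches, $Q_i$ is unbiased and independent of $U_i^*$, so $\mathbb EA_i^U\le2\,\mathbb E\min_U\|U-U_i^*\|_{P_i}^2$. In expectation, App is then at most twice the term

$$\sum_{i<N}\Big(N\min_U\|U-U_i^*\|^2_{P_i}+A_i^Z\Big) \tag{3}$$

of [2, Theorem 4.1], evaluated along the trained networks.

## 4. The analysis of generalization error

### 4.1. An inverse inequality

Let $\varpi$ denote a weight of the form $(1+|x|)^{C'}e^{C'|\xi|}$. For a smooth function $v(x,\xi)$, write $v=O_*(\lambda)$ if $|\partial^\alpha v|\le C'\lambda\varpi$ for every multi-index $\alpha$, with constants that may depend on $\alpha$. Note that $O_*(\lambda)\,O_*(\lambda')=O_*(\lambda\lambda')$.

**Lemma 1.** *Let $U,U'\in\mathcal N_1$ and $Z,Z'\in\mathcal N_2$. If $v$ is one of $U-U'$, $Z-Z'$ and $Z-\Sigma^\top\nabla U$, then $v=O_*(\|v\|_{P_i})$ for every $i$.*

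*Proof.* Fix a closed ball $B\subset(a,b)^d$. Given $W_t$, the state $X_t$ is uniform on a box. With probability bounded below uniformly in $t\in[0,T]$, that box contains $B$ and has volume at most $2(b-a)^d$. Hence

$$J(\theta):=\int_B|v(x,\theta)|^2dx\le C\|v\|_{P_i}^2 .$$

Here $\theta$ collects the parameters of both networks and lies in a compact set $\Theta\subset\mathbb R^p$. The function $J$ is real analytic on $\mathbb R^p$. If $J\equiv0$, then $v\equiv0$ by analyticity.

Otherwise we apply Hironaka's theorem in the following form [14, Theorem 4.4]. There are finitely many real analytic maps $\pi$, defined near $I=[-1,1]^p$, such that the sets $\pi(I)$ cover $\Theta$ and each $J\circ\pi$ is a monomial times a nowhere vanishing analytic function. Since $J\ge0$, in each chart

$$J(\pi(w))=j(w)\,w^{2\beta},\qquad \min_I j>0 .$$

Put $\tilde v(x,w)=v(x,\pi(w))$. We claim that $\partial_{w_k}^n\tilde v=0$ on $\{w_k=0\}$ for all $n<\beta_k$. Suppose this holds for all orders below $n$. Then

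$$0=\lim_{w_k\to0}\frac{J(\pi(w))}{w_k^{2n}}=\frac1{(n!)^2}\int_B\big|\partial_{w_k}^n\tilde v(x,w)\big|^2_{w_k=0}\,dx .$$

So the derivative vanishes for $x\in B$, and by analyticity for all $x$. The claim follows by induction.

The same vanishing holds for $\partial_x^\alpha\tilde v$. Taylor's formula in $w_1,\dots,w_p$ in turn gives, for $w\in I$,

$$|\partial_x^\alpha\tilde v(x,w)|\le|w^\beta|\,\sup_I|\partial_w^\beta\partial_x^\alpha\tilde v(x,\cdot)|\le C'(1+|x|)^{C'}\sqrt{J(\pi(w))}.$$

The last step uses the polynomial growth noted in Section 2.2. There are finitely many charts, so the lemma follows. ∎

The bound is linear in $\|v\|_{P_i}$, even at redundant parameters. It therefore loses nothing when $v$ has size $h$.

### 4.2. The quality of a batch

We measure a batch in two ways. Its discrepancy $D$ is the largest difference between the fraction of its points in an axis-parallel box and the Gaussian measure of that box. Its quadrature error is

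$$q=\sup_G|QG-PG|,$$

where $G$ ranges over smooth functions with $|\partial^{\mathfrak u}G(\omega)|\le e^{L|\omega|}$ for all $\mathfrak u\subset\{1,\dots,3d\}$. Here $\partial^{\mathfrak u}$ differentiates once in each coordinate of $\mathfrak u$. This is the growth class used in [4, 15]. We write $D_i$ and $q_i$ for the values at step $i$.

The map $x_t(\omega)$ and its derivatives grow at most exponentially in $|\omega|$, uniformly in $t\le T$. Hence, for $L$ large enough,

$$v=O_*(\lambda)\ \Rightarrow\ |Q_iv-P_iv|\le C'\lambda q_i,\qquad\quad |v|\le\lambda\varpi\ \Rightarrow\ Q_i|v|\le C'\lambda(1+q_i). \tag{4}$$

For the second implication, dominate $\varpi$ by a multiple of $\prod_k\cosh(C'\omega_k)$. We use (4) for finitely many families of functions, and we fix one $L$ that serves them all.

**Lemma 2.** *For $p\ge2$, we have $\mathbb Eq^p\le C'm^{-p/2}$ for MC batches and $\mathbb Eq^p\le C'm^{-p+\varepsilon}$ for RQMC batches, plain or antithetic.*

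*Proof.* Passing to the antithetic version increases neither $q$ nor $D$, so we consider plain batches. For $y\in\mathbb R^{\mathfrak u}$, let $B_y=\{\omega:\omega_k/y_k>1\text{ for all }k\in\mathfrak u\}$ and $\kappa(y)=(Q-P)1_{B_y}$. Expanding $G$ about $0$ by the fundamental theorem of calculus in each coordinate gives

$$|QG-PG|\le\sum_{\mathfrak u\ne\emptyset}\int_{\mathbb R^{\mathfrak u}}|\partial^{\mathfrak u}G(y,0)|\,|\kappa(y)|\,dy. \tag{5}$$

The box $B_y$ has Gaussian measure at most $e^{-|y|^2/2}$. For MC, the Marcinkiewicz–Zygmund inequality therefore yields

$$\|\kappa(y)\|_{L^p}\le C'm^{-1/2}e^{-|y|^2/(2p)} .$$

For RQMC, each point is standard Gaussian, and almost surely $D\le D_m:=Cm^{-1}(\log m)^{3d}$ [16, 17]. Thus $|\kappa(y)|\le D_m$, and also $\mathbb E|\kappa(y)|^p\le\mathbb E|\kappa(y)|\le2e^{-|y|^2/2}$. For any $s\in(0,1)$,

$$\|\kappa(y)\|_{L^p}\le D_m^{1-s}\big(2e^{-|y|^2/2}\big)^{s/p}.$$

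In both cases, apply Minkowski's inequality to (5), taking $s$ small for RQMC. ∎

**Lemma 3.** *There are $D_0>0$ and a function $\chi(\omega)\in[0,1]$, independent of $N$ and $i$, with the following property. Suppose $D_i\le D_0$. Let $\Delta=U-U'$ and $\Lambda=s(Z-Z')$, with networks as in Lemma 1 and $s\ge0$. Then*

$$P_i(\Delta^2+|\Lambda|^2)+Q_i[\chi(\Delta^2+|\Lambda|^2)]\le3\,Q_i[\chi(\Delta+\Lambda\cdot\xi)^2]. \tag{6}$$

*Proof.* The functions $G_1=\Delta^2+|\Lambda|^2$ and $G_2=(\Delta+\Lambda\cdot\xi)^2$ have the same $P_i$-mean. If it is zero, both vanish. Otherwise normalize it to $1$, so that $G_k=O_*(1)$ by Lemma 1.

One smooth, compactly supported $\chi$ then satisfies $P_i[\chi G_k]\in[0.9,1]$ for all such functions. By (5), $|(Q_i-P_i)[\chi G_k]|\le C'D_i$, which is at most $0.1$ if $D_0$ is small. The left side of (6) is then at most $2.1$, and the right side is at least $2.4$. ∎

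### 4.3. A bound for arbitrary batches

We first analyse a single step and drop the index $i$. Set

$$\rho=r-\sqrt h\,(\widehat Z-Z^*)\cdot\xi,\qquad \tau=\sup_{U\ne U'\in\mathcal N_1}\frac{|Q[\rho\,(U-U')]|}{\|U-U'\|_P}.$$

**Lemma 4.** *If $D\le D_0$, then for every $(U',Z')\in\mathcal N_1\times\mathcal N_2$,*

$$\|\widehat U-U'\|_P^2+h\|\widehat Z-Z'\|_P^2\le C\|H(U',Z')\|_Q^2. \tag{7}$$

*Moreover,*

$$\|\widehat U-U^*\|_P^2\le C\big(A^U+h^2\|\widehat Z-Z^*\|_Q^2+h^2\|\rho\|_Q^2+\tau^2\big). \tag{8}$$

*Proof.* Take $\Delta=\widehat U-U'$ and $\Lambda=\sqrt h(\widehat Z-Z')$, and let $S^2$ be the left side of (6). By minimality, $H(U',Z')-H(\widehat U,\widehat Z)$ has $Q$-norm at most $2\|H(U',Z')\|_Q$. It differs from $\Delta+\Lambda\cdot\xi$ by at most $C_f\sqrt h(|\Delta|+|\Lambda|)$. Hence (6) gives

$$S\le\sqrt3\,\big(2\|H(U',Z')\|_Q+C_f\sqrt{2h}\,S\big).$$

Since $C_f\sqrt{6h}\le\frac12$, this proves (7).

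For (8), let $U'$ attain $A^U$, and compare with the pair $(U',\widehat Z)$. By (2),

$$H(U',\widehat Z)=\rho-V,\qquad |V|\le2|U'-U^*|+C_fh|\widehat Z-Z^*|.$$

The difference $\widetilde\Delta=H(U',\widehat Z)-H(\widehat U,\widehat Z)$ satisfies $|\widetilde\Delta-\Delta|\le C_fh|\Delta|\le\frac12|\Delta|$. Minimality gives $Q\widetilde\Delta^2\le2Q[(\rho-V)\widetilde\Delta]$, and so

$$\tfrac14\|\Delta\|_Q^2\le2\tau\|\Delta\|_P+\big(2C_fh\|\rho\|_Q+3\|V\|_Q\big)\|\Delta\|_Q .$$

By (6) with $\Lambda=0$, we have $\|\Delta\|_P\le\sqrt3\|\Delta\|_Q$. The triangle inequality now gives (8). ∎

**Theorem 2.** *Suppose that Assumption 1 holds and that $D_i\le D_0$ for all $i$. Let $\iota=0$ if all batches are antithetic, and $\iota=1$ otherwise. Then*

$$\mathcal E\le C\,\mathrm{App}+C'h+C'\sum_{i<N}q_i^2(1+q_i)\big(h+\iota A_i^Z\big).$$

*Proof.* First let $i\le N-2$, so that $U:=\widehat U_{i+1}$ belongs to $\mathcal N_1$.

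*Step 1: the size of the residual.* Taylor expansion of $s\mapsto U(\varphi(x,s^2,s\xi))$ gives

$$\Psi=U+\sqrt h\,\Sigma^\top\nabla U\cdot\xi+O_*(h).$$

Therefore $\mathbb E_\xi\Psi=U+O_*(h)$, $Z^*=\Sigma^\top\nabla U+O_*(\sqrt h)$ and $r=O_*(h)$. By Lemma 1, every $Z\in\mathcal N_2$ satisfies

$$Z-Z^*=O_*\big(\|Z-Z^*\|_P+\sqrt h\big),\qquad \|Z-Z^*\|_P\le C'. \tag{9}$$

*Step 2: the network for $Z$.* Let $Z'$ attain $A^Z$. By Step 1 and the linear growth of $f$,

$$|H(U,Z')|\le\sqrt h\,|(Z'-Z^*)\cdot\xi|+C'h\varpi .$$

By (4) and (9), $Q((Z'-Z^*)\cdot\xi)^2\le A^Z+C'q(A^Z+h)$. Put $\lambda=\|\widehat Z-Z^*\|_P$. Applying (7) to $(U,Z')$ gives

$$\lambda^2\le CA^Z+C'h+C'q(A^Z+h). \tag{10}$$

Similarly, $\|\widehat Z-Z^*\|_Q^2\le\lambda^2+C'q(\lambda^2+h)$. Since $A^Z$ and $\lambda$ are bounded, Young's inequality gives $C'qA^Z\le A^Z+C'q^2$ and $C'q\lambda^2\le\lambda^2+C'q^2$. Also $qh\le h+q^2$. Thus

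$$\lambda^2+\|\widehat Z-Z^*\|_Q^2\le CA^Z+C'(h+q^2). \tag{11}$$

*Step 3: the network for $U$.* By (9), $\rho=O_*(h+\sqrt h\,\lambda)$. Hence $\|\rho\|_Q^2\le C'(1+q)h\le C'(h+q^2)$.

Let $\Delta$ be a difference of two elements of $\mathcal N_1$. Since $\mathbb E_\xi\rho=0$, we have $P[\rho\Delta]=0$. Lemma 1 and (4) then give $\tau\le C'q(h+\sqrt h\,\lambda)$. For an antithetic batch, $Q[\rho\Delta]=Q[r\Delta]$, so $\tau\le C'qh$. With (10), both cases give

$$\tau^2\le C'h\,q^2(1+q)(h+\iota A^Z).$$

Insert these bounds and (11) into (8), and use $Nh=T$:

$$N\|\widehat U-U^*\|_P^2+h\lambda^2\le C(NA^U+hA^Z)+C'h^2+C'q^2(1+q)(h+\iota A^Z). \tag{12}$$

*Step 4: the step $i=N-1$.* Since $g$ is Lipschitz, $|\Psi-g|\le C\sqrt h\,\varpi$. Hence $|Z^*|\le C\varpi$ and $|r|\le C\sqrt h\,\varpi$. By (2), any pair of networks satisfies $|H(U',Z')|\le2|U'-U^*|+C'\sqrt h\,\varpi$. So (7) gives

$$\|\widehat U-U^*\|_P^2+h\|\widehat Z-Z^*\|_P^2\le CA^U+C'(1+q)h\le CA^U+C'(h+q^2h).$$

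Add this to the sum of (12) over $i\le N-2$, and apply Theorem 1. ∎

The proof applies quadrature estimates only to functions built from networks. This is why $f$ and $g$ need no smoothness. Step 1 also shows that $A_i^U\le C'(1+q_i)h^2$ for $i\le N-2$, so $\mathbb E\,\mathrm{App}$ stays bounded as $N\to\infty$.

### 4.4. Generalization error for Monte Carlo methods

Define

$$F_N=\begin{cases}1&\text{for antithetic batches, fresh or reused,}\\ 1+\sum_{i<N}\mathbb EA_i^Z&\text{for plain fresh batches,}\\ N&\text{for a plain reused batch.}\end{cases}$$

**Theorem 3.** *Under Assumption 1, MC batches satisfy*

$$\mathbb E\,\mathcal E\le C\,\mathbb E\,\mathrm{App}+C'\big(h+F_N\,m^{-1}+Ne^{-m/C'}\big).$$

*For a reused batch, the last term can be omitted.*

*Proof.* Bracket all boxes between finitely many grid boxes. Hoeffding's inequality then gives $\mathbb P(D_i>D_0)\le C'e^{-m/C'}$. There are at most $N$ such events, and only one for a reused batch, whose probability is at most $C'/m$. On their union, $\mathcal E\le C'$ because the networks are bounded.

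Outside their union, use Theorem 2 and Lemma 2. For fresh batches, $q_i$ is independent of $A_i^Z$. For a plain reused batch, use $A_i^Z\le C'$. ∎

### 4.5. Generalization error for quasi-Monte Carlo

**Theorem 4.** *Under Assumption 1, there is an $m_0$, independent of $N$, such that RQMC batches with $m\ge m_0$ satisfy*

$$\mathbb E\,\mathcal E\le C\,\mathbb E\,\mathrm{App}+C'\big(h+F_N\,m^{-2+\varepsilon}\big)\qquad\text{for every }\varepsilon>0.$$

*Proof.* Choose $m_0$ so that $D_m\le D_0$ for $m\ge m_0$. Then Theorem 2 applies almost surely, whatever the value of $N$. Take expectations as in the proof of Theorem 3. ∎

For plain fresh batches, the extra term is $C'm^{-2+\varepsilon}\sum_i\mathbb EA_i^Z$. Once $m$ exceeds a threshold independent of $N$, it is dominated by the expectation of (3).

## 5. Examples

### 5.1. A Black–Scholes equation

Take the Black–Scholes model with $d=1$, $\mu=0$, $\sigma=T=1$ and $[a,b]=[1,2]$. For $\delta\in[0,1]$, let

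$$g(x)=\tanh x,\qquad f(x)=-\tfrac12x^2g''(x)+\delta x .$$

The solution of (1) is $u(t,x)=g(x)+\delta(1-t)x$. Both networks are fully trained single neurons:

$$\mathcal N_1=\mathcal N_2=\{\theta_1\tanh(\theta_2x+\theta_3)+\theta_4:\ \|\theta\|_\infty\le2\}.$$

The constants in this subsection do not depend on $\delta$.

**Theorem 5.** *There are $c,\delta_1>0$ with the following properties.*

*(i) Antithetic RQMC batches with $m\ge m_0$, fresh or reused, satisfy*
$$\mathbb E\,\mathcal E_Y\le C'(\delta^2+h+m^{-2+\varepsilon}).$$
*A reused antithetic MC batch satisfies the same bound with $m^{-1}$ in place of $m^{-2+\varepsilon}$.*

*(ii) Let $\delta=0$, and reuse one antithetic batch. For all large $m$,*
$$\liminf_{N\to\infty}\mathbb E\,\mathcal E_Y\ge\begin{cases}c\,m^{-2}&\text{for RQMC,}\\ c\,m^{-1}&\text{for MC.}\end{cases}$$

*(iii) Fix $0<\delta\le\delta_1$, and use fresh MC batches, plain or antithetic. If $6\le m=o\big(\log N/(\log\log N)^2\big)$, then $\mathbb P(\mathcal E_Y\ge c)\to1$ as $N\to\infty$.*

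For small $\delta$ and a large fixed $m$, parts (i) and (iii) separate the two methods. RQMC is accurate on every fine grid, while MC eventually fails.

*Proof.* Put $v_i=\widehat U_i-g$, $\|\cdot\|=\|\cdot\|_{P_0}$ and $M=\max_i\|v_i\|$. By Lemma 1, the norms $\|\cdot\|_{P_i}$ are uniformly equivalent on differences of networks. Hence

$$M/C-C\delta\le\sqrt{\mathcal E_Y}\le C(M+\delta). \tag{13}$$

The only parameters that represent $g$ are $\pm(1,1,0,0)$. By compactness, there is $c_0>0$ such that $\|U-g\|\le c_0$ puts the parameters of $U$ within $\frac14$ of one of these two points, in the maximum norm.

Let $\Gamma=\frac12(x^2g''+xg')$. Taylor expansion and Lemma 1 give

$$\Psi_i+hf-\widehat U_{i+1}=\sqrt h\,x\widehat U_{i+1}'\,\xi+h\big[\Gamma(x)(\xi^2-1)+\delta x\big]+O_*\big(h\|v_{i+1}\|+h^{3/2}\big). \tag{14}$$

*(i)* Let $\Delta=v_i-v_{i+1}$. Comparing with the pair $(\widehat U_{i+1},\widehat Z_i)$ gives

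$$Q_i\Delta^2\le2Q_i[\Delta\,H_i(\widehat U_{i+1},\widehat Z_i)].$$

The terms linear in $\xi$ cancel on an antithetic batch. If $D_i\le D_0$, then (4), (6) and (14) yield

$$\|\Delta\|\le Ch\big(q_i+\delta+\sqrt h+\|v_{i+1}\|\big),$$

where we used that $\delta$, $h$ and $\|v_{i+1}\|$ are bounded. Since $v_N=0$, Gronwall's lemma gives $M\le C(\delta+\sqrt h+h\sum_iq_i)$. Now apply Lemma 2 and (13). For MC, the event $D>D_0$ contributes $O(e^{-m/C})$.

*(ii)* Define

$$S=Q[\psi\cdot(\xi^2-1)],\qquad \psi(\omega)=h\sum_{i<N}\Gamma(x_{t_i}(\omega)).$$

By (4), $|S|\le Cq$. If $M\le c_0$, every output bias $\theta_4$ is interior, so $Q_iH_i(\widehat U_i,\widehat Z_i)=0$. Summing this over $i$ and using (14), we get

$$S=Q_0v_0+\sum_{i=1}^{N-1}(Q_i-Q_{i-1})v_i+O\big((1+q)(M+\sqrt h)\big).$$

Lemma 1 gives $|\partial_sv_i(x_{s^2}(\omega))|\le CMe^{C|\omega|}$. As the batch is reused, it follows that

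$$|(Q_i-Q_{i-1})v_i|\le C(1+q)M\big(\sqrt{t_i}-\sqrt{t_{i-1}}\big).$$

Thus $|S|\le C(1+q)(M+\sqrt h)$. This also holds when $M>c_0$, because $|S|\le Cq$. Treating the cases $q\le1$ and $q>1$ separately gives

$$\mathbb ES^2\le C\big(\mathbb EM^2+h+\mathbb Eq^4\big). \tag{15}$$

The function $\Gamma(x)=\frac12x\,\mathrm{sech}^2x\,(1-2x\tanh x)$ is negative for $x\ge1$. If $\frac12\le\omega''\le1$, then $x_t\in[1,2e]$ for all $t\le1$. Hence $P\psi^2$ is bounded below uniformly in $N$.

For MC, $\mathbb ES^2=2P\psi^2/m$.

For RQMC, the values $\Phi(\xi)$ of the $m$ underlying points occupy each interval $[j/m,(j+1)/m)$ exactly once. Condition on this assignment and on the other two coordinates. The positions within the intervals are then independent and uniform. The assignment is also independent of the other coordinates. Keeping only the conditional variance from the top interval, we obtain

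$$\mathbb ES^2\ge m^{-2}\,P\psi^2\;\mathrm{Var}(\xi^2\mid\xi>z_m),\qquad z_m=\Phi^{-1}(1-1/m).$$

Given $\xi>z_m$, the variable $\xi^2-z_m^2$ converges in law to an exponential variable with mean $2$. So the variance is bounded below for large $m$. By Lemma 2, $\mathbb Eq^4$ is negligible in (15) for both methods. Together with (13), this proves (ii).

*(iii)* Let $\ell=(\log N)^2$. Let $\Omega_i$ be the event that the $m$ independent points of step $i$ satisfy

- $x_j\in[(2j-1)\ell,\,2j\ell]$ and $(-1)^j\xi_j\in(0,1)$ for $j\le6$;
- $x_j\in[\ell,2\ell]$ and $|\xi_j|<1$ for $j>6$.

For $t_i\ge\frac12$, the lognormal density gives

$$\mathbb P(\Omega_i)\ge\exp\big(-Cm(\log\ell)^2\big)=N^{-o(1)}.$$

These events are independent, so one of them occurs with probability tending to one. By (13), with $\delta_1$ small, it suffices to show that $\Omega_i$ forces $M>c_0$ for large $N$.

Suppose instead that $M\le c_0$. On $[\ell/2,\infty)$, the networks $\widehat U_{i+1}$ and $\widehat U_i$ then equal constants $\gamma$ and $\gamma'$ up to $O(e^{-\ell/2})=o(h^2)$, with $|\gamma|\le\frac32$. All current and next states of the batch lie in this half-line. The residuals at the first six points are therefore

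$$(\gamma-\gamma'+h\delta x_j)-\sqrt h\,\widehat Z_i(x_j)\xi_j+o(h^2).$$

On one of the triples $j=1,2,3$ and $j=4,5,6$, the affine term has constant sign and modulus at least $h\delta\ell/2$. The signs of $\xi_j$ alternate and $\widehat Z_i$ is monotone. So $\widehat Z_i(x_j)\xi_j$ cannot have that sign at all three points. The empirical loss is thus at least $h^2\delta^2\ell^2/(Cm)$.

The admissible pair $U(x)=\gamma+\delta\tanh(hx)$, $Z=0$ has all residuals $o(h^2)$. Its loss is $o(h^4)$, which contradicts minimality. ∎

In (iii), one rare batch falls entirely where the neuron is saturated, and fitting it moves the network away from $g$ elsewhere. The almost sure discrepancy bound excludes such batches under RQMC.

### 5.2. Reusing a plain batch

The next result is an RQMC counterpart of the term $(hm)^{-1/2}$ in [5]. It shows that the scale $N\approx m^2$ in Theorem 4 does occur for a plain reused batch.

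**Proposition 1.** *In Section 5.1, take $\delta=0$ and train only the output bias, so that $\mathcal N_1=\{g+\theta:|\theta|\le2\}$ and $\mathcal N_2=\{0\}$. Reuse one plain RQMC batch. If $N/(m^2\log m)\to\infty$, then $\mathbb P(\mathcal E_Y=4)\to1$.*

*Proof.* Write $\widehat U_i=g+\theta_i$. If $\mathcal E_Y<4$, the constraint is never active. Then (14) gives

$$\theta_i-\theta_{i+1}=\sqrt h\,Q_i[xg'(x)\xi]+O((1+q)h).$$

Summing over $i$ yields $|Q[\psi\xi]|\le C(1+q)/\sqrt N$, where now

$$\psi=h\sum_{i<N}x_{t_i}g'(x_{t_i})\ \ge\ \psi_0:=\min_{t\le1}x_tg'(x_t)>0 .$$

Condition on everything except the position of the largest $\xi_j$ within its interval. Its conditional density is at most $C\sqrt{\log m}$. Hence, for every fixed $K$,

$$\mathbb P\big(|Q[\psi\xi]|\le K/\sqrt N\big)\le P\Big[\min\Big(1,\frac{CKm\sqrt{\log m}}{\psi_0\sqrt N}\Big)\Big]\to0 .$$

By Lemma 2, $q$ is bounded in probability. The claim follows. ∎

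### 5.3. Heat equations with frozen hidden layers

We finally examine the bias that remains with plain fresh batches. Take the heat model with $\mu=0$ and $\sigma=1$. Let $f=f(x)$ be smooth with bounded derivatives of all positive orders. Freeze the hidden layers and remove the bound on the output layers. Then $\mathcal N_1$ and $\mathcal N_2$ are finite-dimensional vector spaces. Assume $g\in\mathcal N_1$.

Let $(\phi_k)$ and $(\psi_l)$ be orthonormal bases of these spaces in $L^2(P_i)$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal N_1$. Define

$$K_i(x)=\sum_l\psi_l(x)\psi_l(x)^\top,\qquad k_i(x)=\sum_k\phi_k(x)^2+\operatorname{tr}K_i(x).$$

Let $\Xi$ be the vector of regressors $\phi_k$ and $\psi_l\cdot\xi$, and let $\mathsf G=Q_i[\Xi\Xi^\top]$. To exclude ill-conditioned regressions, redraw each batch until $\|\mathsf G-I\|\le\frac12$.

**Theorem 6.** *Let $\bar U_i=\mathbb E\widehat U_i$, and let $R_i=(I-\Pi_i)(\frac12\operatorname{tr}\nabla^2\bar U_{i+1}+f)$ be the Galerkin defect. For all large $m$, plain fresh MC batches satisfy*

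$$\frac{\bar U_i-\bar U_{i+1}}h=\Pi_i\Big[\frac12\operatorname{tr}\Big(\Big(I-\frac2mK_i\Big)\nabla^2\bar U_{i+1}\Big)+f-\frac{k_i}mR_i\Big]+O(h+m^{-3/2}),$$

*uniformly in $i$ and $N$. For RQMC, the two terms containing $1/m$ are absent and the remainder is $O(h+m^{-2+\varepsilon})$.*

*Proof.* For a function $y(x,\xi)$, let $\mathsf Ty\in\mathcal N_1$ be the $\phi$-part of its least squares fit on the batch. The map $\mathsf T$ is linear, fixes $\mathcal N_1$, and satisfies $\|\mathsf Ty\|_{P_i}\le\sqrt2\|y\|_{Q_i}$. Put $U=\bar U_{i+1}$. Since the batches are independent,

$$\bar U_i=\mathbb E\,\mathsf T\big[U(x+\sqrt h\,\xi)+hf\big].$$

Reversing the sign of every $\xi_j$ preserves the law of the batch. For RQMC, this amounts to complementing all digits of the last $d$ coordinates. It also preserves the acceptance condition. So $\mathbb E\,\mathsf Ty=0$ whenever $y$ is odd in $\xi$. Taylor expansion to fourth order now gives

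$$\bar U_i=U+h\,\mathbb E\,\mathsf Ty+O(h^2),\qquad y=\tfrac12\xi^\top\nabla^2U\,\xi+f .$$

For now, all remainders carry a factor $1+\|U\|_{P_0}$.

Write $y=\Pi_i(\frac12\operatorname{tr}\nabla^2U+f)+\varrho$, where

$$\varrho=\tfrac12\operatorname{tr}\big(\nabla^2U(\xi\xi^\top-I)\big)+R_i,\qquad P_i[\Xi\varrho]=0 .$$

The fitted coefficients of $\varrho$ are $\mathsf G^{-1}\mathsf b$, with $\mathsf b=Q_i[\Xi\varrho]$. By the density bound in the proof of Lemma 1, the bases are $O_*(1)$ uniformly in $i$. Hence (4) shows that $\mathsf b$ and $\mathsf G-I$ are $O(q)$.

Let $\mathbb E_0$ denote expectation before any redrawing, so that $\mathbb E_0\mathsf b=0$. On acceptance, $\mathsf G^{-1}\mathsf b=\mathsf b-(\mathsf G-I)\mathsf b+O(q^3)$. On rejection, $q\ge1/C'$. Consequently,

$$\mathbb E[\mathsf G^{-1}\mathsf b]=-\mathbb E_0[(\mathsf G-I)\mathsf b]+O(\mathbb E_0q^3).$$

For RQMC this is $O(m^{-2+\varepsilon})$ by Lemma 2. For MC, independence of the points gives $\mathbb E_0[(\mathsf G-I)\mathsf b]=m^{-1}P_i[\Xi\,|\Xi|^2\varrho]$. The Gaussian fourth moment formula gives

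$$\mathbb E_\xi[|\Xi|^2\varrho]=\operatorname{tr}(K_i\nabla^2U)+k_iR_i .$$

Taking the $\phi$-part yields the stated recursion. Gronwall's lemma then bounds $\|\bar U_i\|_{P_0}$ uniformly, which removes the factor in the remainders. ∎

Thus the mean output under MC follows an Euler–Galerkin scheme with diffusion matrix $I-2K_i(x)/m$. If $\mathcal N_2=\mathcal N_1^d$ and $\dim\mathcal N_1=n$, then $P_iK_i=nI$, so on average a fraction $2n/m$ of the diffusion is lost. The mechanism is the classical bias of control variates with estimated coefficients [18, Section 4.1]. Here it has the same order in $h$ as the generator, so refining the grid does not remove it.

## 6. Conclusion

For a fixed architecture, antithetic scrambled Sobol' batches need not grow with the number of time steps. Their contribution to the total error is $O(m^{-2+\varepsilon})$. For fresh antithetic MC batches, logarithmic growth suffices and almost logarithmic growth can be necessary. A plain reused Sobol' batch can require growth like $\sqrt N$, up to a logarithm.

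Three questions remain open. The first is how $m_0$ and $C'$ depend on the dimension and the architecture. The second is whether the factor $\sum_i\mathbb EA_i^Z$ is needed for plain fresh batches. The third concerns fresh batches with fully trained networks: our lower bounds $m^{-2}$ and $m^{-1}$ use a reused batch, and Theorem 6 suggests that fresh batches may do better.

## Appendix A. Proof of Theorem 1

Let $(u_i,z_i)$ be the exact implicit Euler scheme. It is defined like $(U_i^*,Z_i^*)$, with $u_{i+1}$ in place of $\widehat U_{i+1}$ and $u_N=g$. Under Assumption 1, its total error is at most $Ch$ [19, 20]. This is also the case of zero excess risk in [4, Theorem 1].

For $i\le N-2$, put

$$\zeta_i=Z_i^*-z_i,\qquad w_i=\mathbb E_\xi\big[(\widehat U_{i+1}-u_{i+1})(\varphi(x,h,\sqrt h\,\xi))\big],$$

and for $i<N$ let $E_i=\|\widehat U_i-u_i\|_{P_i}^2$. Bessel's inequality for the orthonormal functions $1,\xi_1,\dots,\xi_d$ gives

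$$\|w_i\|_{P_i}^2+h\|\zeta_i\|_{P_i}^2\le E_{i+1}.$$

The Lipschitz condition gives $(1-C_fh)|U_i^*-u_i|\le|w_i|+C_fh|\zeta_i|$. By Young's inequality,

$$\|U_i^*-u_i\|_{P_i}^2\le\frac{1+2C_f^2h}{(1-C_fh)^2}\Big(\|w_i\|_{P_i}^2+\frac h2\|\zeta_i\|_{P_i}^2\Big)\le(1+Ch)E_{i+1}-\frac h2\|\zeta_i\|_{P_i}^2 .$$

A second application of Young's inequality yields

$$E_i+\frac h2\|\zeta_i\|_{P_i}^2\le(1+Ch)E_{i+1}+\frac2h\|\widehat U_i-U_i^*\|_{P_i}^2 .$$

Gronwall's lemma, followed by summation over $i$, gives

$$\max_{i<N}E_i+h\sum_{i\le N-2}\|\zeta_i\|_{P_i}^2\le C\Big(E_{N-1}+N\sum_{i\le N-2}\|\widehat U_i-U_i^*\|_{P_i}^2\Big).$$

Finally, $(U^*_{N-1},Z^*_{N-1})=(u_{N-1},z_{N-1})$. The triangle inequality completes the proof. ∎
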